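# DIFFUSE RANDOM AFFINE AND PROJECTIVE MAPS: AN ENTROPY IDENTITY AND ROOT-$n$ ESTIMATION OF THE FIX-POINT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the random equation $S\stackrel d=\Psi(S)$, where $\Psi$ is a random invertible affine map of $\mathbb R^d$ or a random element of a matrix group acting on a compact manifold. The law of $\Psi$ is assumed to be diffuse: it charges no coset of an intransitive connected subgroup. No density or quantitative regularity is required. Under moment and contraction conditions, the averaged recursion of Embrechts and Walk estimates the law of $S$ at the rate $n^{-1/2}$, with an efficient Gaussian limit, in the $L_1$-minimal metric and its Hölder analogues. This holds in every dimension. The fix-point has full Frostman dimension, although it may be singular. Both results follow from an entropy identity in which the point and the map may be dependent. Applications concern matrix perpetuities and Furstenberg measures.

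RANDOM EQUATION; DISTRIBUTIONAL FIX-POINT; STOCHASTIC APPROXIMATION; WASSERSTEIN DISTANCE; FURSTENBERG ENTROPY; FROSTMAN DIMENSION; PERPETUITY; RANDOM MATRIX PRODUCT

AMS 2020 SUBJECT CLASSIFICATION: PRIMARY 62L20; 60H25. SECONDARY 60B15; 62G20; 28A80

## 1. Introduction

Many stationary distributions are accessible only through a random equation

$$S\stackrel d=\Psi(S),\tag{1}$$

in which the random map $\Psi$ is independent of $S$. Embrechts and Walk (2000) proposed to estimate the law $\pi$ of $S$ from observed copies $\Psi_1,\Psi_2,\dots$ by

$$\mu_{n+1}=(1-\alpha_n)\mu_n+\alpha_n\Psi_n\mu_n,\qquad \overline\mu_n=\frac1n\sum_{k=1}^n\mu_k .\tag{2}$$

Here $\psi\mu$ is the image of the measure $\mu$ under $\psi$. They treat monotone maps of the line with mean Lipschitz constant below one. Their consistency theorem is stated in the $L_1$-minimal metric $d_1$, and their rate of convergence in the weaker $L_2$-distance between distribution functions.

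The theory of Kesten (1973), from which the implicit renewal theory of Goldie (1991) grew, involves two multivariate instances of (1): the affine recursion in $\mathbb R^d$ and the action of a random matrix on directions. For these a new obstacle appears. In dimension $d\ge3$ an empirical distribution typically converges in $d_1$ only at the rate $n^{-1/d}$ (Dudley (1969)). Contraction arguments merely transfer the slow rate for the law of $\Psi$ to the fix-point.

We show that (2) nevertheless attains the rate $n^{-1/2}$ in every dimension (Theorem 2). Apart from moment and contraction conditions, we assume only that the law of $\Psi$, or of a composition of several copies, is diffuse in a qualitative sense. The matrices need not commute or be conformal, and the translation part may depend on them. The law of $\Psi$ may be carried by a set of Hausdorff dimension zero, and $\pi$ may be singular. The rate also holds uniformly over Hölder test functions of arbitrarily small positive order, which is a nontrivial statement even on the line.

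The key is an identity between two mutual informations and the mean volume contraction (Theorem 1). It shows that diffuse random maps cannot concentrate mass at an exponential rate, except at infinity (Corollary 1). This gives a spectral gap in a Hilbert norm that dominates the transport metric, and the averaging argument can be carried out in that norm. It also gives the bound $C_\varepsilon r^{d-\varepsilon}$ for the $\pi$-measure of every ball of radius $r$.

Earlier root-$n$ results include those for one-dimensional queues and perpetuities by Pitts (1994) and Grübel and Pitts (2000). Schick and Wefelmeyer (2007) use smoothing by convolution to estimate the stationary density of a linear process whose innovations have a sufficiently regular density. Fan and Glynn (2026) develop efficient plug-in estimation of a fixed expectation for general recursions. Peng and Zhang (2026) prove a central limit theorem, in the $L_2$-distance of distribution functions, for the version of (2) used in reinforcement learning.

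For independent point and map, the comparison of entropy with Lyapunov exponents goes back to Furstenberg (1963). See Baxendale (1989) for the identity in the presence of densities, and Ledrappier and Lessa (2021) and Brown and Rodriguez Hertz (2026) for its relation to dimension. On the line, Hochman (2016) proved that a nontrivial attractor of a compact, positive-dimensional family of contracting similarities has dimension one. He reduced the case of uncountable families to the exact overlaps conjecture, now proved by Kittle and Kogler (2026) and OpenAI (2026). Hausdorff dimension does not suffice for our purpose, because we need a bound at every point. Shmerkin (2019) obtained such bounds for exponentially separated self-similar measures on the line. We obtain them by allowing dependence in the entropy identity, and we use none of these dimension results.

## 2. Results on entropy and on the rate of convergence

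Let $G$ be a closed group of invertible real matrices acting smoothly on a Riemannian manifold $\mathbb X$ of dimension $d\ge1$. We consider two cases.

* *Affine case:* $\mathbb X=\mathbb R^d$, and $G$ consists of the maps $\psi(x)=Mx+U$ with $\det M\ne0$, written as matrices of order $d+1$.
* *Compact case:* $\mathbb X$ is compact, connected and without boundary.

Write $\varrho$ for the distance, $\operatorname{vol}$ for the volume and $J(\psi,x)$ for the absolute Jacobian of $\psi$ at $x$. The Lie algebra $\mathfrak g$ of $G$ carries the Frobenius norm $|\cdot|$, and $\operatorname{Ad}\psi(X)=\psi X\psi^{-1}$. Fix a point $o\in\mathbb X$, the origin in the affine case, and put

$$N(\psi)=2+\|\operatorname{Ad}\psi\|+\|\operatorname{Ad}\psi^{-1}\|+\operatorname{Lip}\psi+\operatorname{Lip}\psi^{-1}+\varrho(o,\psi o).$$

We call a finite measure $\nu$ on $G$ *diffuse* if $\nu(H\psi)=0$ whenever $\psi\in G$ and $H$ is a connected Lie subgroup, not necessarily closed, that is not transitive on $\mathbb X$. This property is inherited by measures absolutely continuous with respect to $\nu$, and it is preserved by inversion. For affine maps of the line it says that $P[\Psi(x)=y]=0$ for all $x,y$. For an analytic action it holds if, for every $x$, the law of $\Psi(x)$ charges no analytic submanifold of dimension less than $d$.

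We begin with the entropy identity. Mutual information is denoted by $I(\cdot\,;\cdot)$.

**Theorem 1.** *Let $(Y',\Psi)$ be a random element of $\mathbb X\times G$, with possibly dependent components, such that $Y:=\Psi(Y')$ has the same law as $Y'$. Assume that the law of $\Psi$ is diffuse and that $E\log N(\Psi)<\infty$. Then*

$$I(Y;\Psi)=I(Y';\Psi)-E\log J(\Psi,Y'),\tag{3}$$

*where both sides may be infinite.*

If $Y$ has a density of finite entropy, (3) follows from a change of variables. The content of the theorem is that diffuseness of $\Psi$ can replace the density. The proof is given in Section 3.

The following elementary fact will be used several times.

**Lemma 1.** *If real random variables $A,B$ have the same law and $E(A-B)^+<\infty$, then $E(A-B)=0$.*

*Proof.* Truncate both variables at $\pm t$. The difference of the truncations has mean zero, and its positive and negative parts increase to those of $A-B$. □

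Let $m=w\cdot\operatorname{vol}$ be a probability measure, where $w$ is constant in the compact case and $w(x)=\text{const}\cdot(1+|x|)^{-a}$, $a>d$, in the affine case. The density of $\psi m$ with respect to $m$ is

$$W(y,\psi)=\frac{w(\psi^{-1}y)}{w(y)\,J(\psi,\psi^{-1}y)}.$$

It satisfies $|\log W|\le c_0\log N$ for a constant $c_0$, and $W(y,\psi\psi')=W(y,\psi)W(\psi^{-1}y,\psi')$. For a finite measure $\nu$ on $G$ set

$$b_k(\nu)=\sup_y\int W(y,\psi)\,\nu^{*k}(d\psi),\qquad b(\nu)=\lim_k b_k(\nu)^{1/k}.$$

The limit exists by submultiplicativity. Integration with respect to $m$ shows that $b_k(\nu)\ge\nu(G)^k$.

**Corollary 1.** *Let $\nu\neq0$ satisfy $\int N^t\,d\nu<\infty$ for all $t>0$, and let some convolution power of $\nu$ be diffuse. Then $b(\nu)=\nu(G)$ in the compact case. In the affine case,*

$$b(\nu)\le\max\Big\{\nu(G),\ \int\frac{\|M\|^a}{|\det M|}\,d\nu\Big\}.\tag{4}$$

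*Proof.* Both quantities on the right of (4) are submultiplicative under convolution. We may therefore assume that $\nu$ itself is a diffuse probability measure. We use the variational method of Donsker and Varadhan (1975).

For a law $\gamma$ of a pair $(y,\psi)$, with first marginal $\gamma^{(1)}$, let $\mathcal D(\gamma)$ be its relative entropy with respect to $\gamma^{(1)}\otimes\nu$. This functional is convex and weakly lower semicontinuous. For functions $u\ge0$ of $\psi$ it satisfies

$$\int u\,d\gamma\le\mathcal D(\gamma)+\log\int e^u\,d\nu ,\tag{5}$$

and the same holds for every $\gamma$-integrable $u$.

Choose $y_k$ such that $Z_k:=\int W(y_k,\cdot)\,d\nu^{*k}\ge b_k(\nu)/2$. Give $(\psi_1,\dots,\psi_k)$ the density $W(y_k,\psi_1\cdots\psi_k)/Z_k$ with respect to $\nu^{\otimes k}$. Put $Y_0=y_k$ and $Y_j=\psi_j^{-1}Y_{j-1}$, and let $\gamma_k$ be the average of the laws of $(Y_{j-1},\psi_j)$, $1\le j\le k$. The chain rule for relative entropy and convexity give

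$$\frac1k\log Z_k\le\int\log W\,d\gamma_k-\mathcal D(\gamma_k).$$

By (5) with $u=2c_0\log N$, the numbers $\mathcal D(\gamma_k)$ are bounded. Hence the second marginals of the $\gamma_k$ are tight. Taking $u=t1_{\{N>R\}}\log N$ with large $t$ and $R$ shows that $\log N$ is uniformly integrable under them.

In the affine case, add to $\mathbb X$ a point $\infty$ fixed by $G$ and set $W(\infty,\psi)=\|M\|^a/|\det M|$. The action stays continuous, and $W$ is upper semicontinuous. In both cases $(\gamma_k)$ now has a limit point $\gamma$. Under $\gamma$, the points $y$ and $\psi^{-1}y$ have the same law, and

$$\log b(\nu)\le\int\log W\,d\gamma-\mathcal D(\gamma).$$

The right-hand side is a convex combination of its values for $\gamma$ conditioned on $y=\infty$ and on $y\neq\infty$. By (5), the first value is at most $\log\int W(\infty,\cdot)\,d\nu$. Under the second conditional law, $Y=y$ and $Y'=\psi^{-1}y$ satisfy the assumptions of Theorem 1. Lemma 1, applied to $\log w$, and (3) give

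$$E\log W=-E\log J\le I(Y;\psi)\le\mathcal D .$$

So the second value is at most zero. □

We turn to estimation. Let $\Psi,\Psi_1,\Psi_2,\dots$ be independent and identically distributed in $G$. Put $\Phi_k=\Psi_1\cdots\Psi_k$ and $Qf(x)=Ef(\Psi x)$. For $0<\beta\le1$ let

$$[f]_\beta=\sup_{x\ne y}\frac{|f(x)-f(y)|}{\varrho(x,y)^\beta},\qquad \mathcal F_\beta=\{f:[f]_\beta\le1\},\qquad d_\beta(\mu,\mu')=\sup_{f\in\mathcal F_\beta}|\mu f-\mu'f| .$$

Thus $d_\beta$ is the minimal transport cost for $\varrho^\beta$. Our contraction condition in the affine case is

$$E\,\frac{\|M\|^q}{|\det M|}<1\quad\text{for some }q\ge d+\beta .\tag{6}$$

In the compact case it is the usual contraction on average,

$$\sup_{x\ne y}E\Big(\frac{\varrho(\Phi_kx,\Phi_ky)}{\varrho(x,y)}\Big)^\tau<1\quad\text{for some }k\ge1,\ \tau\in(0,1).\tag{7}$$

Condition (7) does not involve $\beta$. Since $|\det M|\le\|M\|^d$, condition (6) implies $E\|M\|^t<1$ for $0<t\le q-d$. If $N(\Psi)$ has all moments, either condition therefore yields

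$$E\varrho(\Phi_kx,\Phi_ky)^\beta\le C\theta^k\big(1+\varrho(x,y)^\beta\big)\tag{8}$$

with some $\theta<1$. By backward iteration (see Diaconis and Freedman (1999)), equation (1) then has a unique solution $\pi$, and $\pi$ has a finite moment of order $\beta$.

**Theorem 2.** *Let $0<\beta\le1$. Assume that $N(\Psi)$ has finite moments of all orders and that the law of $\Phi_p$ is diffuse for some $p$. Assume (6) in the affine case and (7) in the compact case.*

a) *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that every ball of radius $r\le1$ has $\pi$-measure at most $C_\varepsilon r^{d-\varepsilon}$.*

b) *In (2) let $\alpha_n=(n+1)^{-\alpha}$ with $0<\alpha<1$, and let $\mu_1$ be any probability measure with bounded support. Then*

$$E\,d_\beta(\overline\mu_n,\pi)=O(n^{-1/2}).\tag{9}$$

*More precisely, with $\varphi_f(\psi)=\sum_{j\ge0}(\psi\pi-\pi)(Q^jf)$,*

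$$E\sup_{f\in\mathcal F_\beta}\Big|\sqrt n\,(\overline\mu_n-\pi)f-\frac1{\sqrt n}\sum_{k=1}^n\varphi_f(\Psi_k)\Big|\longrightarrow0,\tag{10}$$

*and $\sqrt n(\overline\mu_n-\pi)$ converges in distribution in $\ell^\infty(\mathcal F_\beta)$ to a centred Gaussian process.*

By a), every probability measure with $n$ atoms has $d_\beta$-distance at least $c_\varepsilon n^{-\beta/d-\varepsilon}$ from $\pi$. For $d>2\beta$ the recursion is thus faster, by a power of $n$, than the empirical distribution of $n$ exact samples from $\pi$. The constants in the theorem depend on $d$ and on the law of $\Psi$, and the proof does not make them explicit. Efficiency is verified at the end of Section 4.

Two applications precede the proofs. In both we use that a closed subgroup of a connected Lie group is a Lie group with countably many components.

**First application.** Consider a vector-valued perpetuity, $\Psi(x)=M(U+x)$ or $\Psi(x)=Mx+U$. Let $M$ and $U$ be independent, and let $\|M\|$, $\|M^{-1}\|$ and $|U|$ have all moments. Suppose that the law of $U$ charges no affine hyperplane. Then the law of $\Psi$ is diffuse.

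Indeed, let $P[\Psi\in H\psi]>0$. Conditioning on $M$ gives a set of positive probability of values $u$ whose differences, after multiplication by a fixed invertible matrix, are translations in $H$. The translations in $H$ form countably many cosets of a linear subspace. By the hyperplane condition this subspace is $\mathbb R^d$, so $H$ is transitive.

Condition (6) holds for large $q$ if $\|M\|<1$ almost surely. If $M$ is a random multiple of a random orthogonal matrix, (6) is equivalent to $E\|M\|^\beta<1$. For $d=\beta=1$ this is the contraction condition of Embrechts and Walk. Under Goldie's condition $E|M|^\kappa=1$ it reads $\beta<\kappa$, so power tails are included. For general matrices, (6) is stronger than $E\|M\|^\beta<1$.

The fix-point can be singular, so $\varepsilon=0$ is impossible in a). Take $\Psi(x)=x/3+U$ with $U=\sum_i\epsilon_i3^{-n_i}$, where the $\epsilon_i$ are independent fair digits in $\{0,1\}$ and $n_1<n_2<\cdots$. Then $S=\sum_i3^{-n_i}S_i$, with independent copies $S_i$ of $\sum_{j\ge0}\epsilon_j3^{-j}$. The $k$th partial sum has a law of pure type by the Jessen–Wintner theorem. Its characteristic function does not tend to zero along $2\pi3^j$, so this law is singular. Choose a compact null set carrying mass at least $1-2^{-k}$ of it. Then choose $n_{k+1}$ so large that the $3^{1-n_{k+1}}$-neighbourhood of this set has length at most $2^{-k}$. The Borel–Cantelli lemma shows that the law of $S$ is singular. Independent coordinates give examples in every dimension.

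**Second application.** Let $\Psi$ be a random matrix of order $d+1$ acting on $d$-dimensional real projective space, so that $\pi$ is the Furstenberg measure. Suppose that the entries are independent with atomless laws, and that $\|\Psi\|$ and $\|\Psi^{-1}\|$ have all moments.

The support is Zariski dense, so it generates a strongly irreducible and proximal semigroup (Goldsheid and Margulis (1989)). Under these properties and the moment assumption, Le Page's contraction theorem gives (7); see Bougerol and Lacroix (1985), Part A, Chapter V.

To check diffuseness, let $P[\Psi\in H\psi]>0$. By Fubini's theorem there is a $g\in H\psi$ such that, for each matrix unit $E_{ij}$, one has $g+tE_{ij}\in H\psi$ for uncountably many $t$. The invertible matrices $\mathrm{id}+tE_{ij}g^{-1}$ form a closed one-dimensional group, and it meets $H$ in an uncountable set. The Lie algebra of $H$ therefore contains every $E_{ij}g^{-1}$, and $H$ is transitive. Thus Theorem 2 applies for every $\beta\in(0,1]$.

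## 3. Proof of Theorem 1

We construct small neighbourhoods which the dynamics distorts by controlled factors, and on which the law of $Y$ looks like volume. Its average densities on these neighbourhoods then replace the missing density. The neighbourhoods are generated by vector fields, in the spirit of Nagel, Stein and Wainger (1985), and they may be arbitrarily eccentric.

In this section $\|\cdot\|_{TV}$ is the total variation norm.

**Lemma 2.** a) *Let $B(y)$ and $\widetilde B(y)$ be neighbourhoods of $y$, depending measurably on $y$, such that $z\in B(y)$ if and only if $y\in B(z)$. Suppose that each $B(z)$ is covered by $k$ Borel sets $A$ satisfying $A\subset\widetilde B(y)$ for all $y\in A$. Then, for finite measures $\mu,\mu'$,*

$$\int\frac{\mu'(B(y))}{\mu(\widetilde B(y))}\,\mu(dy)\le k\,\mu'(\mathbb X).$$

b) *Let $g_n\to\mathrm{id}$ in $G$ and let $\kappa$ be a finite measure with $\|g_n\kappa-\kappa\|_{TV}\to0$. Then $\|g_n\mu-\mu\|_{TV}\to0$ for every finite $\mu\ll\kappa$.*

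*Proof.* a) The integral equals $\int\mu'(dz)\int_{B(z)}\mu(dy)/\mu(\widetilde B(y))$. Each covering set contributes at most one to the inner integral.

b) If $\mu=u\kappa$ with $u$ bounded and continuous, the norm is at most $\|u\|_\infty\|g_n\kappa-\kappa\|_{TV}+\int|u\circ g_n^{-1}-u|\,d\kappa$. Such functions $u$ are dense in $L_1(\kappa)$. □

It suffices to prove "$\ge$" in (3) when $I(Y;\Psi)<\infty$. The reverse inequality then follows by considering $\Psi^{-1}$.

Let $\lambda$ be the common law of $Y$ and $Y'$. It is invariant for the Markov kernel leading from $Y$ to $Y'$. Ergodic decomposition gives a variable $e=e(Y)=e(Y')$ conditionally on which this kernel is ergodic. We have $I(Y;\Psi)=I(e;\Psi)+I(Y;\Psi\mid e)$, and likewise for $Y'$. Since $I(e;\Psi)<\infty$, the conditional laws of $\Psi$ are absolutely continuous with respect to its law, and hence diffuse. We may therefore assume that

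$$1_A(Y)=1_A(Y')\ \text{a.s.}\quad\Longrightarrow\quad\lambda(A)\in\{0,1\}.\tag{11}$$

Let $\kappa_\psi$ and $\kappa'_\psi$ be the conditional laws of $Y$ and $Y'$ given $\Psi=\psi$. Then $\kappa_\psi=\psi\kappa'_\psi$. Moreover $\kappa_\psi=h_\psi\lambda$ for a density $h_\psi$, and $E\log h_\Psi(Y)=I(Y;\Psi)$.

*Step 1. Almost every $\kappa'_\psi$ has a density $h'_\psi$ with respect to $\lambda$.*

Let $B_r(y)$ be the metric ball and write $N=N(\Psi)$. From $\Psi B_{r/N}(Y')\subset B_r(Y)$ we obtain

$$\frac{\lambda(B_r(Y'))}{\lambda(B_r(Y))}\le\eta'_r\,\eta_r\,h_\Psi(Y),\tag{12}$$

where

$$\eta'_r=\frac{\lambda(B_r(Y'))}{\kappa'_\Psi(B_{r/N}(Y'))},\qquad\eta_r=\frac{\kappa_\Psi(B_r(Y))}{h_\Psi(Y)\,\lambda(B_r(Y))}.$$

Lemma 2a gives $E(\eta'_r\mid\Psi)\le CN^d$ and $E(\eta_r\mid\Psi)\le C$. Thus the positive parts of the logarithms of the three factors in (12) are uniformly integrable. By Lemma 1, the logarithm of the left-hand side has mean zero.

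If $A$ is a compact $\lambda$-null set and $A^r$ is its $r$-neighbourhood, Lemma 2a also gives

$$\int_A\eta'_r\,d\kappa'_\psi\le CN(\psi)^d\lambda(A^r)\to0\qquad(r\to0).$$

If singular parts of $\kappa'_\Psi$ occurred with positive probability, $\eta'_r$ would therefore tend to zero in probability on an event of positive probability. The mean logarithm of the right-hand side of (12) would tend to $-\infty$, a contradiction.

*Step 2. Small maps that almost preserve a part of $\lambda$.*

The triple $(\psi,h_\psi,h'_\psi)$ takes values in the separable space $G\times L_1(\lambda)^2$. Choose $\psi_0$ whose triple lies in the support of the law of $(\Psi,h_\Psi,h'_\Psi)$, and put $\kappa=\kappa_{\psi_0}$. Let $O_n$ be the set of $\psi$ whose triple is within $1/n$ of that of $\psi_0$ in each coordinate. Then $P[\Psi\in O_n]>0$. For $\psi\in O_n$,

$$\|\psi\psi_0^{-1}\kappa-\kappa\|_{TV}\le\|\kappa'_{\psi_0}-\kappa'_\psi\|_{TV}+\|\kappa_\psi-\kappa_{\psi_0}\|_{TV}\le2/n .$$

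Let $D=\dim\mathfrak g$. For large $n$, choose $X_{n1},\dots,X_{nD}$ among the logarithms $\log(\psi\psi_0^{-1})$, $\psi\in O_n$, so that they span the linear hull of all these logarithms. Repetitions are allowed. Then

$$X_{nl}\to0,\qquad\|e^{X_{nl}}\kappa-\kappa\|_{TV}\to0\qquad(n\to\infty).\tag{13}$$

*Step 3. Transport to the whole space.*

For $\phi\in G$ let $F_\phi$ be the largest set, modulo $\lambda$-null sets, such that $\lambda|_{F_\phi}\ll\phi\kappa$. For a countable set $\Gamma\subset G$ containing $\mathrm{id}$, put

$$V(y)=\operatorname{span}\{\operatorname{Ad}\phi:\ \phi\in\Gamma,\ y\in F_\phi\}\subset\operatorname{End}(\mathfrak g).$$

Choose $\Gamma$ to maximize $\int\dim V\,d\lambda$; the union of a maximizing sequence will do. Then, for every $\phi\in G$, we have $\operatorname{Ad}\phi\in V(y)$ for almost all $y\in F_\phi$. The function $V$ takes only countably many values, since each is spanned by finitely many $\operatorname{Ad}\phi$ with $\phi\in\Gamma$. We discard values of measure zero and write $\lambda_v=\lambda|_{\{V=v\}}$.

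For every $\psi\in G$ and every finite measure $\mu$ we claim that

$$\mu\ll\lambda,\ \ \psi\mu\ll\lambda\quad\Longrightarrow\quad V(\psi y)=\operatorname{Ad}\psi\circ V(y)\quad\mu\text{-a.e.}\tag{14}$$

For $\phi\in\Gamma$, the measure $\psi(\mu|_{F_\phi})$ is absolutely continuous with respect to both $\lambda$ and $\psi\phi\kappa$. It is therefore carried by $F_{\psi\phi}$. This proves the inclusion "$\supset$". The same argument for $\psi^{-1}$ and $\psi\mu$ proves the other inclusion.

By Step 1 and (14), $V(Y)=\operatorname{Ad}\Psi\circ V(Y')$ almost surely. Since $\lambda(F_{\mathrm{id}})>0$, some value $v_0$ contains the identity. By (11), every value of $V$ has the form $\operatorname{Ad}\phi\circ v_0$ with $\phi\in G$.

Up to a null set, partition $\mathbb X$ into countably many *pieces* $F$ of positive measure with the following property. On $F$ the function $V$ is constant, and its value has a basis $(\operatorname{Ad}\phi_i)_i$ with $F\subset F_{\phi_i}$ for all $i$. For a given piece put $Z_{nil}=\operatorname{Ad}\phi_i(X_{nl})$. By (13) and Lemma 2b, the maps $e^{Z_{nil}}$ asymptotically preserve $\lambda|_F$. A diagonal argument gives numbers $t_n\to\infty$ such that $\delta_n:=t_n(\sum_l|X_{nl}|^2)^{1/2}\to0$ and, for every piece,

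$$t_n\max_{i,l}\big\|e^{Z_{nil}}(\lambda|_F)-\lambda|_F\big\|_{TV}\to0 .\tag{15}$$

*Step 4. The neighbourhoods.*

For a value $v$ define the ellipsoid

$$K_n(v)=\Big\{t_n\sum_{l=1}^DA_lX_{nl}:\ A_l\in v,\ \sum_l\|A_l\|_{HS}^2\le1\Big\}\subset\mathfrak g,$$

where $HS$ denotes the Hilbert–Schmidt norm. Let $\mathfrak h_n(v)$ be its linear span, and let $|\cdot|_n$ be the Euclidean norm on $\mathfrak h_n(v)$ with unit ball $K_n(v)$. The definition gives $|X|\le\delta_n|X|_n$. If $v=\operatorname{Ad}\psi\circ v'$, it also gives

$$N(\psi)^{-1}K_n(v)\subset\operatorname{Ad}\psi\,(K_n(v'))\subset N(\psi)K_n(v).\tag{16}$$

We show that, for all large $n$ and simultaneously for all $v$, the space $\mathfrak h_n(v)$ is the Lie algebra of a transitive subgroup, and that

$$|[X,Z]|_n\le2\delta_n|X|_n|Z|_n\qquad(X,Z\in\mathfrak h_n(v)).\tag{17}$$

Take one piece $F$ with value $v_0$, and let $g=e^{Z_{nil}}$. For large $n$, the minimum of the measures $\lambda|_F$ and $g^{-1}(\lambda|_F)$ is nonzero. Applying (14) to it gives $\operatorname{Ad}g\circ v_0=v_0$. The logarithmic series then gives $\operatorname{ad}Z_{nil}\circ v_0\subset v_0$. Since the $Z_{nil}$ span $\mathfrak h_n(v_0)$, the relation

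$$\operatorname{ad}X\circ v\subset v\qquad(X\in\mathfrak h_n(v))$$

holds for $v=v_0$. By conjugation it holds for every value $v$. Now

$$\Big[X,\sum_lA_lX_{nl}\Big]=\sum_l(\operatorname{ad}X\circ A_l)X_{nl},\qquad\|\operatorname{ad}X\|\le2|X| .$$

This proves closure under brackets and (17).

Let $H$ be the connected subgroup with Lie algebra $\mathfrak h_n(v_0)$. This algebra contains all $X_{nl}$, so $O_n\subset H\psi_0$. By diffuseness, $H$ is transitive. The groups belonging to the other values are conjugates of $H$, so they are transitive too.

Write $e^Xe^Z=e^{X*Z}$. By (17) and the Baker–Campbell–Hausdorff series,

$$(X,Z)\mapsto X*Z-X-Z\quad\text{tends to zero in }C^1\text{ on }|\cdot|_n\text{-bounded sets},\tag{18}$$

uniformly in $v$. Define

$$B^v_n(y,r)=\exp(rK_n(v))\,y .$$

By transitivity this is a neighbourhood of $y$, and it shrinks to $y$ as $n\to\infty$. The relation $z\in B_n^v(y,r)$ is symmetric in $y$ and $z$.

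Fix $s>0$. For large $n$ and $X,X'\in sK_n(v)$, (18) shows that $X'*(-X)$ and $(-X)*X'$ have norm at most $2|X'-X|_n$. Cover $sK_n(v)$ by $C(s/r)^D$ compact sets of diameter at most $r/2$. The first norm bound and Lemma 2a give

$$\int\frac{\mu'(B^v_n(y,s))}{\mu(B^v_n(y,r))}\,\mu(dy)\le C(s/r)^D\mu'(\mathbb X).\tag{19}$$

The second norm bound covers $B^v_n(y,s)$ by $C(s/r)^D$ sets $e^XB^v_n(y,r)$. The Jacobians of these maps $e^X$ tend to one uniformly, so

$$\operatorname{vol}B^v_n(y,s)\le C(s/r)^D\operatorname{vol}B^v_n(y,r).\tag{20}$$

Both estimates hold for $n\ge n(s)$, all $0<r\le s$ and all $v$.

*Step 5. On these neighbourhoods $\lambda$ looks like volume.*

Define the average density

$$p_n(y)=\frac{\lambda_v(B^v_n(y,1))}{\operatorname{vol}B^v_n(y,1)},\qquad v=V(y).$$

Fix $v$ and omit it from $K_n$, $\mathfrak h_n$ and $B_n$. Let $K'_n$ be centred ellipsoids with $R^{-1}K_n\subset K'_n\subset RK_n$ for a fixed $R$, and put $B'_n(y)=\exp(K'_n)y$. We claim that for every $u\in L_1(\lambda_v)$,

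$$\frac{(u\lambda_v)(B'_n(y))}{p_n(y)\operatorname{vol}B'_n(y)}\longrightarrow u(y)\quad\text{in }\lambda_v\text{-measure}.\tag{21}$$

First,

$$\frac1{\lambda_v(B_n(y,1))}\int_{B_n(y,R)}|u-u(y)|\,d\lambda_v\to0\quad\text{in }\lambda_v\text{-measure}.$$

For bounded continuous $u$ this follows from (19) and the shrinking of the neighbourhoods. For general $u$ it follows by approximation in $L_1$ and (19). Apply this to $u$ and to the indicator of a piece $F\subset\{V=v\}$. In view of (20), it remains to prove for $\mu=\lambda|_F$ that

$$\frac{\mu(B'_n(y))}{\mu(B_n(y,1))}-\frac{\operatorname{vol}B'_n(y)}{\operatorname{vol}B_n(y,1)}\longrightarrow0\quad\text{in }\mu\text{-measure}.\tag{22}$$

Fix an integer $j\ge2$. Every $X\in jK_n$ can be written as $\sum a_{il}Z_{nil}$ with $|a_{il}|\le Ct_n$, and $|Z_{nil}|_n\le C/t_n$. Here $C$ depends on $F$ and $j$. Consider the product, in a fixed order,

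$$g=\prod_{i,l}\exp(\lfloor a_{il}\rfloor Z_{nil}).$$

By (18), $|\log g-X|_n\to0$. By (15), $\|g\mu-\mu\|_{TV}\to0$. Both limits are uniform in $X$. Applying this to a $1/(2j)$-net of $jK_n$, we obtain for large $n$ sets $\mathcal N_{nj}\subset(j+1)K_n$ of bounded cardinality whose $1/j$-neighbourhoods cover $jK_n$, and for which

$$\sum_{X\in\mathcal N_{nj}}\|e^X\mu-\mu\|_{TV}\to0 .$$

By (19), every subsequence has a further subsequence along which, for $\mu$-almost every $y$ and all $j$ and $r$,

$$\max_{X\in\mathcal N_{nj}}\frac{|e^X\mu-\mu|(B_n(y,r))}{\mu(B_n(y,1))}\to0 .\tag{23}$$

Fix such a $y$. It suffices to prove (22) at $y$ along this subsequence.

Let $\mathfrak s_n$ be the intersection of $\mathfrak h_n$ with the Lie algebra of the stabilizer of $y$. By transitivity, its orthogonal complement in $(\mathfrak h_n,|\cdot|_n)$ has dimension $d$. Identify this complement isometrically with $\mathbb R^d$, let $\operatorname{pr}_n$ be the orthogonal projection onto it, and put $\chi_n(Z)=e^Zy$ for $Z\in\mathbb R^d$.

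By (18), the map $Z+T\mapsto Z*T$ on $\mathbb R^d\oplus\mathfrak s_n$ tends to the identity in $C^1$ on bounded sets. The inverse function theorem gives, uniformly for bounded $X$ and $Z$,

$$e^Xy=\chi_n(\operatorname{pr}_nX+o(1)),\qquad e^X\chi_n(Z)=\chi_n(Z+\operatorname{pr}_nX+o(1)).\tag{24}$$

On each bounded set, $\chi_n$ is eventually injective. Indeed, if $\chi_n(Z)=\chi_n(Z')$, then $T=(-Z)*Z'$ is small in $\mathfrak g$ and $e^T$ fixes $y$. As the stabilizer is a closed subgroup, $T\in\mathfrak s_n$. Now $Z*T=Z'*0$ forces $Z=Z'$.

Furthermore, for every $\varepsilon\in(0,1)$ and large $n$,

$$\chi_n\big((1-\varepsilon)\operatorname{pr}_nK'_n\big)\subset B'_n(y)\subset\chi_n\big((1+\varepsilon)\operatorname{pr}_nK'_n\big).\tag{25}$$

The second inclusion follows from (24). For the first, let $Z+T\in(1-\varepsilon)K'_n$. Then $Z*T\in K'_n$ and $\chi_n(Z)=e^{Z*T}y$. The same inclusions hold for $K_n$ and $B_n(y,1)$.

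Consider the measures

$$\sigma_n(A)=\frac{\mu(\chi_nA)}{\mu(B_n(y,1))},$$

which are defined on any bounded part of $\mathbb R^d$ for large $n$. They are locally bounded, by (23) and the inclusion $B_n(y,j)\subset\bigcup_{X\in\mathcal N_{nj}}e^XB_n(y,1)$. By (23) and (24), every vague limit point is invariant under a dense set of translations. It is therefore a multiple of Lebesgue measure. By (25) for $K_n$, it gives mass one to the unit ball, so the limit is unique. The ellipsoids $\operatorname{pr}_nK'_n$ range over a compact family, and (25) yields

$$\frac{\mu(B'_n(y))}{\mu(B_n(y,1))}-\frac{\operatorname{Leb}(\operatorname{pr}_nK'_n)}{\operatorname{Leb}(\operatorname{pr}_nK_n)}\to0 .$$

Volume also satisfies (23), by (20) and the convergence of the Jacobians to one. The last display therefore holds with $\operatorname{vol}$ in place of $\mu$. This proves (22), and with it (21).

*Step 6. Conclusion.*

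Condition on $\Psi=\psi$ and $V(Y')=v'$, and let $v=\operatorname{Ad}\psi\circ v'$. The map $\psi$ sends $h'_\psi\lambda_{v'}$ to $h_\psi\lambda_v$. It sends $B^{v'}_n(Y',1)$ to $\exp(K'_n)Y$, where $K'_n=\operatorname{Ad}\psi(K_n(v'))$. The ratio of the volumes of these two sets tends to $J(\psi,Y')$. By (16), we may apply (21) to both sets. We obtain

$$\log\frac{p_n(Y')}{p_n(Y)}\longrightarrow\log h_\Psi(Y)-\log h'_\Psi(Y')+\log J(\Psi,Y')\quad\text{in probability}.\tag{26}$$

The positive parts of the left-hand side are uniformly integrable. To see this, note that (16) gives

$$\Psi B_n^{v'}(Y',1/N)\subset B_n^v(Y,1),\qquad B^v_n(Y,1/N)\subset\Psi B^{v'}_n(Y',1).$$

By the first inclusion, (12) holds with these neighbourhoods in place of metric balls and with the measures restricted to $\{V=v'\}$ and $\{V=v\}$. Summing (19) over the values of $V$ bounds the conditional means of the corresponding factors $\eta'$ and $\eta$ by $CN^D$ and $C$. The second inclusion and (20) give

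$$\operatorname{vol}B^v_n(Y,1)\le CN^{D+d}\operatorname{vol}B^{v'}_n(Y',1).$$

Since $E\log N<\infty$, uniform integrability follows.

By Lemma 1, the left-hand side of (26) has mean zero. Fatou's lemma now gives

$$0\le I(Y;\Psi)-I(Y';\Psi)+E\log J(\Psi,Y').\qquad\square$$

## 4. Proof of Theorem 2

Let $\nu$ be the law of $\Psi$. Let $\mu_*$ be the uniform distribution on the unit ball in the affine case, and let $\mu_*=m$ in the compact case.

For a), take $a=q$ in the affine case. Corollary 1 gives $b_k(\nu)=e^{o(k)}$ in both cases. Apply $\Phi_k$ to two independent points with laws $\pi$ and $\mu_*$. By (8) and Markov's inequality,

$$\pi(B_r(x))\le(\mu_*Q^k)(B_{2r}(x))+C\theta^kr^{-\beta}\le Cb_k(\nu)r^d+C\theta^kr^{-\beta}.$$

Choosing $k=\lceil c\log(2/r)\rceil$ with $c$ large proves a).

For b) we need a Hilbert norm with a spectral gap.

**Lemma 3.** *Under the assumptions of Theorem 2, there is a separable Hilbert seminorm $\|\cdot\|$ on $\{f:[f]_\beta<\infty\}$ such that, for some $C,c<\infty$ and $\vartheta<1$,*

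$$\|f\|\le C[f]_\beta,\tag{27}$$

$$\|f\circ\psi\|+|(\psi\mu_*-\mu_*)f|\le CN(\psi)^c\|f\|,\tag{28}$$

$$\|Q^kf\|\le C\vartheta^k\|f\|.\tag{29}$$

*Proof. Affine case.* By continuity we may assume $q>d+\beta$. Take $a=q-\beta$. Choose $0<\tau_0<s_0<\beta<s_1<\tau_1<q-d$ so close to $\beta$ that

$$E\big(\|M\|^{a+\tau_i}/|\det M|\big)<1\qquad(i=0,1).$$

The measures $\nu_i=\|M\|^{\tau_i}\nu$ have mass less than one. By Corollary 1, $b(\nu_i)<1$.

Put

$$\mathcal K(t,f)^2=\inf_g\Big\{\int|f-g|^2\,dm+t^2\int|\nabla g|^2\,dm\Big\},$$

where $g$ ranges over the $C^1$-functions with bounded gradient. Each $\mathcal K(t,\cdot)$ is a separable Hilbert seminorm, being a quotient of one. Define

$$\|f\|^2=\sum_{j\in\mathbb Z}\omega_j^{-2}\,\mathcal K(2^j,f)^2,\qquad\omega_j=\max(2^{js_0},2^{js_1}).$$

Mollification at scale $t$ gives $\mathcal K(t,f)\le Ct^\beta[f]_\beta$, which proves (27).

Since $W\le N^{c_0}$, we have $\mathcal K(t,f\circ\psi)\le N^c\mathcal K(t,f)$. The signed measure $\psi\mu_*-\mu_*$ has total mass zero and a density bounded by $CN^d$. It is supported in a ball of radius $N$, on which $w\ge C^{-1}N^{-a}$. The Cauchy–Schwarz inequality for $f-g$ and the Poincaré inequality on this ball for $g$ give $|(\psi\mu_*-\mu_*)f|\le CN^c\mathcal K(1,f)$. This proves (28).

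For (29), let $\Lambda_k=\|M_1\|\cdots\|M_k\|$ and

$$Q_{kl}f(x)=E\big[f(\Phi_kx);\ 2^{l-1}<\Lambda_k\le2^l\big],\qquad l\in\mathbb Z .$$

Since $E\Lambda_k^{\tau_i}\le1$, the Cauchy–Schwarz inequality gives

$$\int|Q_{kl}u|^2\,dm\le C4^{-l\tau_i}\int E\big[\Lambda_k^{\tau_i}u(\Phi_kx)^2\big]\,m(dx)\le C4^{-l\tau_i}b_k(\nu_i)\int u^2\,dm .$$

Also $|\nabla Q_{kl}g|\le2^lQ_{kl}|\nabla g|$. Hence

$$\mathcal K(t,Q_{kl}f)\le C2^{-l\tau_i}b_k(\nu_i)^{1/2}\,\mathcal K(2^lt,f).$$

Because $\omega_{j+l}\le\omega_j\omega_l$, it follows that $\|Q_{kl}f\|\le C\omega_l2^{-l\tau_i}b_k(\nu_i)^{1/2}\|f\|$. The series $Q^kf=\sum_lQ_{kl}f$ converges in $[\cdot]_\beta$. Summing the bounds, with $i=0$ for $l\le0$ and $i=1$ for $l>0$, proves (29).

*Compact case.* Let $\mathcal L\ge0$ be the Laplace–Beltrami operator. Choose a smooth function $\omega$ with compact support in $(0,\infty)$ such that $\sum_{j\in\mathbb Z}\omega(4^{-j}t)^2=1$ for $t>0$, and put $\Delta_j=\omega(4^{-j}\mathcal L)$. These operators annihilate constants and vanish for sufficiently negative $j$. They satisfy $\sum_j\Delta_j^2f=f-mf$.

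The kernel of $\Delta_j$ is bounded by $C2^{jd}(1+2^j\varrho)^{-d-2}$, and its gradient by $2^j$ times this quantity (see Geller and Mayeli (2009)). Consequently the $\Delta_j$ are uniformly bounded on $L_1(m)$ and $L_\infty(m)$, and for $0<t\le1$,

$$\|\Delta_jf\|_\infty\le C2^{-jt}[f]_t,\qquad[\Delta_jf]_t\le C2^{jt}\|f\|_\infty .$$

Fix $0<s<\min(\beta,\tau/2)$ and set

$$\|f\|^2=\sum_j4^{js}\|\Delta_jf\|_{L_2(m)}^2 .$$

This is equivalent to the Sobolev norm of order $s$ modulo constants. Inequality (27) is immediate. The first term in (28) is bounded by interpolation between $L_2$ and $H^1$, and the second by using $W\le N^{c_0}$.

By (7), $[Q^kf]_\tau\le C\theta_0^k[f]_\tau$ for some $\theta_0<1$. The operator $\Delta_iQ^k\Delta_j$ therefore has norm at most $C\min(1,\theta_0^k2^{-\tau(i-j)})$ on $L_\infty$. On $L_1$ its norm is at most $Cb_k(\nu)$. Apply the Riesz–Thorin theorem to these bounds, and then Young's inequality for sequences to

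$$\Delta_iQ^kf=\sum_j(\Delta_iQ^k\Delta_j)\Delta_jf .$$

This gives

$$\|Q^kf\|\le Cb_k(\nu)^{1/2}\sum_{l\in\mathbb Z}2^{sl}\min(1,\theta_0^k2^{-\tau l})^{1/2}\,\|f\|\le Cb_k(\nu)^{1/2}\theta_0^{ks/\tau}\|f\| .$$

Corollary 1 gives $b_k(\nu)=e^{o(k)}$, so (29) follows. □

The rest is the averaging argument of Polyak and Juditsky (1992); compare the Hilbert space version in Corollary 2 of Embrechts and Walk (2000). We give the details because our random operators need only be strongly measurable.

Consider the signed measures $z$ with total mass zero and finite $\beta$th moment for which

$$\|z\|:=\sup\{|zf|:\|f\|\le1\}<\infty .$$

Their completion $\mathbb H$ is a separable Hilbert space. By (27) it embeds continuously in $\ell^\infty(\mathcal F_\beta)$. By (28), the operator $T_\psi z=\psi z$ has norm at most $CN(\psi)^c$. The vector $T_\Psi z$ is measurable, because its evaluations at test functions are measurable. Its mean is $Tz:=zQ$. By (29), $\|T^k\|\le C\vartheta^k$, so $A=\mathrm{id}-T$ is invertible.

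By (8) and (28),

$$\pi-\mu_*=\sum_{k\ge0}T^k(\mu_*Q-\mu_*)\in\mathbb H .$$

It follows that

$$\xi_n:=\Psi_n\pi-\pi=(T_{\Psi_n}-\mathrm{id})(\pi-\mu_*)+\Psi_n\mu_*-\mu_*$$

defines an independent, identically distributed, centred and square integrable sequence in $\mathbb H$.

Suppose first that $\mu_1=\mu_*$. The errors $e_n=\mu_n-\pi$ satisfy

$$e_{n+1}=(\mathrm{id}-\alpha_nA)e_n+\alpha_n(\xi_n+\zeta_n),\qquad\zeta_n=(T_{\Psi_n}-T)e_n .\tag{30}$$

The $\zeta_n$ are martingale differences with $E\|\zeta_n\|^2\le CE\|e_n\|^2$. Choose $\vartheta<\vartheta_1<1$ and pass to the equivalent Hilbert norm $(\sum_{k\ge0}\vartheta_1^{-2k}\|T^kz\|^2)^{1/2}$, in which $T$ has norm at most $\vartheta_1$. Then

$$E\|e_{n+1}\|^2\le\big(1-(1-\vartheta_1)\alpha_n\big)^2E\|e_n\|^2+C\alpha_n^2\big(1+E\|e_n\|^2\big).$$

Since $\alpha_n/\alpha_{n+1}=1+o(\alpha_n)$, induction gives $E\|e_n\|^2=O(\alpha_n)$.

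Summation by parts in (30) yields

$$nA(\overline\mu_n-\pi)-\sum_{k=1}^n\xi_k=\sum_{k=1}^n\zeta_k+\frac{e_1}{\alpha_1}-\frac{e_{n+1}}{\alpha_n}+\sum_{k=2}^n\Big(\frac1{\alpha_k}-\frac1{\alpha_{k-1}}\Big)e_k .$$

The root mean square norm of the right-hand side is $O(n^{(1-\alpha)/2}+n^{\alpha/2})=o(\sqrt n)$. Since $(A^{-1}\xi_k)f=\varphi_f(\Psi_k)$, this proves (9) and (10). The central limit theorem in $\mathbb H$ gives the Gaussian limit.

Now let $\mu_1$ be arbitrary with bounded support. Given the data, a point with law $\mu_n$ is obtained by starting from $\mu_1$ and applying each $\Psi_k$, $k<n$, independently with probability $\alpha_k$. Use the same choices for the sequence $(\mu_n^*)$ started from $\mu_*$. By (8),

$$E\,d_\beta(\mu_n,\mu_n^*)\le C\prod_{k<n}\big(1-(1-\theta)\alpha_k\big),$$

which is summable in $n$. The two averaged estimates therefore differ by $O(1/n)$ in mean, and b) follows. □

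**Remark concerning Theorem 2.** The estimator is asymptotically efficient when the law of $\Psi$ is otherwise unrestricted. Let $u$ be bounded with $\nu u=0$. For small $t$, the law $(1+tu)\nu$ satisfies the assumptions of the theorem. Its mean operator is $T_t=T+tE[u(\Psi)T_\Psi]$, and its fix-point $\pi_t$ satisfies

$$\pi_t-\pi=t(\mathrm{id}-T_t)^{-1}E[u(\Psi_1)\xi_1].$$

The derivative of $\pi_tf$ at zero is therefore $E[u(\Psi)\varphi_f(\Psi)]$. Thus $\varphi_f$ is the efficient influence function, in agreement with the formula of Fan and Glynn (2026). By (10), $\overline\mu_nf$ is regular and efficient for each $f\in\mathcal F_\beta$ (van der Vaart (1998), Lemma 25.23).
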